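# The Number of Inequalities Needed to Describe Discrete Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Naive Bayes model can be described by polynomial equations and inequalities. We ask how few inequalities are enough. Consider $n\ge3$ observable variables with $e_1+1\ge\dots\ge e_n+1\ge 2$ values, and let $D=\sum_i e_i$. With two hidden classes, the minimum is exactly $D+1$ inside the probability simplex. If a single system must also enforce the nonnegativity of the probabilities, the minimum is exactly $2D+1+e_1e_2$. This always exceeds the dimension $2D+1$ of the model, and can be quadratic in it. Both minima are attained by explicit systems. For a generically identifiable model with $s$ classes, every description in the simplex by a union of systems contains a system with at least $(s-1)(D+1)$ inequalities. This bound is attained outside a subset of lower dimension. It is attained everywhere when, for instance, there are at least $2s+2$ variables with the same number of values.

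## 1 Introduction

An implicit description of a model with hidden variables has two parts. Equations define the Zariski closure, and inequalities select the model inside it. Over the reals, a sum of squares merges all the equations into one. No such device exists for the inequalities, so their least number is an invariant of the model.

In [Auvray *et al.*, 2006], the authors propose one system of constraints for the Naive Bayes model with two hidden classes, and point out that its size may be an obstacle to model selection. For $n$ binary variables it has on the order of $n^3$ inequalities. It also needs a correction (see section 2.1). Descriptions of tree models followed in [Zwiernik and Smith, 2011] and [Allman *et al.*, 2014]. The two-class model is characterized in every format by flattening ranks and supermodularity in [Allman *et al.*, 2015]. For binary variables, that description is a union of $2^{n-1}$ systems with exponentially many inequalities each.

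General results give much smaller numbers. By the Bröcker–Scheiderer theorem, a set defined by non-strict inequalities in a variety of dimension $d$ can be defined by $d(d+1)/2$ of them. Specially constructed sets attain this bound (see [Scheiderer, 1989] and [Bochnak *et al.*, 1998]), whereas a polytope of dimension $d$ needs exactly $d$ (see [Averkov and Bröcker, 2012]). To our knowledge, the minimum has not been determined for Naive Bayes models.

We determine it for two classes and $n\ge3$ variables with any numbers of values. For binary variables the answer is $n+1$ in the simplex and $2n+2$ in the whole space. For $s$ classes, we prove a lower bound under generic identifiability and give conditions under which it is attained.

Section 2 fixes the definitions, and section 3 proves the lower bound in the simplex. Sections 4 and 5 treat two classes, with and without the simplex. Section 6 treats $s$ classes, and section 7 concludes. Two lemmas are proved in the appendix.

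## 2 Naive Bayes models and their descriptions

Let $n\ge3$. Variable $i$ takes its values in $v(i)=\{0,\dots,e_i\}$, where $e_1\ge\dots\ge e_n\ge1$. Put $D=\sum_ie_i$ and $\Omega=\prod_i v(i)$. An *array* is a function on $\Omega$. A *product array* has the form $z\mapsto\prod_i a_i(z_i)$. The probability simplex in $\mathbb R^\Omega$ is denoted by $\Delta$.

The model $NB_s$ is the set of arrays

$$f(\omega,\theta)=\sum_{t=1}^sA^t,\qquad A^t(z)=\omega_t\prod_i\theta_t(i,z_i),\tag{1}$$

where $\omega$ and all the $\theta_t(i,\cdot)$ are probability vectors. We call the $A^t$ the *terms*. The free parameters are the $\omega_t$ with $t<s$ and the $\theta_t(i,u)$ with $u\ge1$. There are $N+D$ of them, where

$$N=(s-1)(D+1).\tag{2}$$

We also evaluate the polynomial map $f$ at arbitrary real or complex values of the free parameters.

The model is *generically identifiable* if there is a nonzero real polynomial $H$ in the parameters with the following property. Whenever $H\neq0$, equation (1) is, up to order, the only decomposition of $f(\omega,\theta)$ into at most $s$ complex product arrays. Kruskal's theorem, applied to three groups of variables, gives this property for $n\ge2\lceil\log_2s\rceil+1$ (see [Allman *et al.*, 2009]). In particular it holds for $NB_2$. It implies $N=\dim NB_s-\dim NB_1$.

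A *system* is a finite conjunction of conditions $F=0$, $F\ge0$ and $F>0$, where the $F$ are real polynomials of any degree. Its *size* is its number of inequalities. A finite family of systems *describes the model in $\Delta$* if the model is the union of their solution sets in $\Delta$. The description is *generic* if it is only required to be correct where $E\ne0$, for some polynomial $E$ that does not vanish identically on the model.

### 2.1 Illustration

Let $p$ be uniform on $\{000,011,101,110\}$. Its variables are pairwise independent, so every term in the constraints (76)–(79) of [Auvray *et al.*, 2006] vanishes. However, a product distribution supported in this set is a point mass, so $p$ needs four classes. Those constraints are therefore not sufficient as stated: the case analysis omits distributions that are pairwise but not mutually independent. We do not rely on that theorem, and the systems of sections 4 and 5 cover all such degenerate points.

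### 2.2 Notations and standard facts

We write $\langle A,\varphi\rangle=\sum_zA(z)\varphi(z)$ and call $\langle A,1\rangle$ the *total* of $A$. The marginals of $A$ on one and two variables are $A_i$ and $A_{ij}$. Products of arrays are pointwise. We use three facts repeatedly.

**(F1)** A product array with nonzero total satisfies $A(z)=\langle A,1\rangle^{1-n}\prod_iA_i(z_i)$.

**(F2)** Real numbers are all nonnegative if and only if their elementary symmetric functions $\mathrm{sym}_k$ are. Hence a real symmetric matrix is positive semidefinite if and only if, for each $k$, the sum of its principal minors of order $k$ is nonnegative.

**(F3)** Over any ordered field, a nonnegative matrix of rank at most two is a sum of two nonnegative matrices of rank at most one (see [Cohen and Rothblum, 1993]). Indeed, its normalized nonzero rows lie on a line, and are convex combinations of the two extreme ones.

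## 3 A lower bound for $NB_s$

The following lemma is an elementary form of the fan argument of real algebraic geometry. The principle that an orthant of dimension $\nu$ needs $\nu$ sign tests goes back to [Rabin, 1972].

Let $x=(x_1,\dots,x_\nu)$, and let $y$ be a further, possibly empty, list of variables. Sign vectors $\sigma\in\{\pm1\}^\nu$ act on $x$ coordinatewise. Given a set $J$ of coordinates of $x$, let $\bar x$ be obtained by setting them to zero.

**Lemma 3.1** *Let finitely many nonzero polynomials $G(x,y)$ and a nonempty open set $U$ be given. There is $y\in U$, and there are vectors $x$ with positive coordinates arbitrarily close to $0$, such that each $G$ has the following properties.*

*(a) $G(\sigma x,y)\ne0$ for all $\sigma$, and $\sigma\mapsto\operatorname{sign}G(\sigma x,y)/\operatorname{sign}G(x,y)$ is a group homomorphism.*

*(b) If $G(\bar x,y)$ is not the zero polynomial, then $G(\sigma\bar x,y)$ and $G(\sigma x,y)$ have the same sign for all $\sigma$.*

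*In particular, for any choice of fewer than $\nu$ of these polynomials, some $\sigma\neq1$ preserves all their signs.*

*Proof.* Number the coordinates so that those in $J$ come last. Let $L\ge2$ be an integer larger than all the degrees, and put $x_l=\varepsilon^{L^l}$. Distinct monomials in $x$ become distinct powers of $\varepsilon$, and those free of $J$ get smaller exponents than the others.

Choose $y\in U$ at which no nonzero coefficient of these monomials vanishes. For small $\varepsilon>0$, the monomial with the smallest exponent determines the sign of $G(\sigma x,y)$. This gives (a) and (b). Finally, fewer than $\nu$ homomorphisms $\{\pm1\}^\nu\to\{\pm1\}$ have a nontrivial common kernel. ∎

**Theorem 3.2** *Let $s\ge2$ and let $NB_s$ be generically identifiable. Every description of $NB_s$ in $\Delta$, even a generic one, contains a system of size at least $N=(s-1)(D+1)$.*

*Proof.* Let $x$ consist of the $N$ free parameters of the first $s-1$ classes. Let $y$ consist of the free coordinates of $\theta_s$, and let $U$ be the set where all the entries of $\theta_s$ are positive. Apply lemma 3.1 to $H$, to $E\circ f$, and to all the nonzero compositions $F\circ f$ with $F$ in the description. Put $p_\sigma=f(\sigma x,y)$.

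The array $f(0,y)$ is strictly positive, so all the $p_\sigma$ are in $\Delta$ when $x$ is small. Clearly $p_1\in NB_s$. Conversely, if $p_\sigma\in NB_s$, uniqueness of the decomposition shows that its terms are nonnegative. Their totals $\omega_t$ and marginals $\omega_t\theta_t(i,u)$ are then nonnegative, which forces $\sigma=1$.

Take a system satisfied by $p_1$. By (a), each of its equations has $F\circ f=0$ identically. Every condition with $F\circ f=0$ holds at all the $p_\sigma$, since it holds at $p_1$. If the system had fewer than $N$ inequalities, some $p_\sigma$ with $\sigma\ne1$ would satisfy it. This is a contradiction. ∎

The bound also applies to adaptive procedures that decide membership by asking for signs of polynomials, because each accepting path is a system.

## 4 A shortest description of $NB_2$ in the simplex

Let $V$ be the set of real arrays of total $1$ whose flattenings, the matrices obtained by splitting the variables into two groups, all have rank at most two. This set is defined by equations and contains $NB_2$.

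The next lemma recovers the difference of the two terms, up to a scalar, without any division. It is proved in the appendix, where the polynomials are given explicitly.

**Lemma 4.1** *There are real polynomials $\gamma$ of degree 4 and $\Gamma(z,z')$ of degree 6 in the entries of $p$, for $z,z'\in\Omega$, with the following property. For each $p\in V$ there is a real array $q$ such that $\Gamma(z,z')=q(z)q(z')$, and one of four cases occurs.*

1. *$\gamma=0$, $q=0$, and $p(z)=p_{ij}(z_i,z_j)\prod_{l\ne i,j}p_l(z_l)$ for some $i<j$, with $p_{ij}$ of rank at most two.*
2. *$\gamma>0$, $p=A+B$ and $q=\sqrt\gamma\,(A-B)$ for real product arrays $A$ and $B$.*
3. *$\gamma<0$.*
4. *$\gamma=0$ and some marginal $q_i$ is nonzero.*

*If $p\in NB_2$, then case 1 occurs, or case 2 occurs with $A,B\ge0$.*

Define an array of polynomials by

$$r(z)=\gamma\,p(z)^2-\Gamma(z,z),\tag{3}$$

and let $C>0$ be an upper bound for $\gamma$ on $\Delta$.

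**Theorem 4.2** *A distribution $p$ belongs to $NB_2$ if and only if $p\in V$ and*

$$C\langle r,1\rangle-\langle r,r\rangle\ge0,\tag{4}$$

$$\mathrm{sym}_k\big(r_i(0),\dots,r_i(e_i)\big)\ge0\qquad(1\le i\le n,\ \ 2\le k\le e_i+1).\tag{5}$$

*This system has size $D+1$, and no family of smaller systems describes $NB_2$ in $\Delta$.*

*Proof.* The last assertion is theorem 3.2. In case 1 we have $r=0$. In case 2 we have $r=4\gamma AB$, which is a product array. In cases 3 and 4, $r$ is nonpositive and nonzero, so (4) fails.

Suppose that $p\in NB_2$. Then $0\le r(z)\le\gamma p(z)^2\le C$ for all $z$, which gives (4) and (5).

Conversely, suppose that $p\in\Delta\cap V$ satisfies (4) and (5). In case 1, (F3) gives $p\in NB_2$. In case 2, we claim that $r\ge0$. If $r\ne0$, then (4) gives $\langle r,1\rangle>0$. This total is the first elementary symmetric function of each $r_i$. Hence $r_i\ge0$ by (5) and (F2), and $r\ge0$ by (F1).

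Thus $AB\ge0$ and $A+B\ge0$. It follows that $A,B\ge0$, so $p\in NB_2$. ∎

For binary variables, we obtain $n+1$ inequalities of degree at most 12.

## 5 A shortest description of $NB_2$ in the whole space

So far, the inequalities $p(z)\ge0$ came for free. We now count every inequality.

**Theorem 5.1** *The least size of a single system whose solution set in $\mathbb R^\Omega$ is $NB_2$ equals*

$$2D+1+e_1e_2.\tag{6}$$

For three variables with $(e_1,e_2,e_3)=(e,e,1)$, the model has dimension $d=4e+3$ and needs $e^2+4e+3$ inequalities. This is more than one eighth of the universal bound $d(d+1)/2$.

### 5.1 The lower bound

As in the examples of [Scheiderer, 1989], we count separately the inequalities needed at each step of a chain of subvarieties.

Fix a system describing $NB_2$. Replace each of its polynomials $F$ by $\langle p,1\rangle^{\deg F}F(p/\langle p,1\rangle)$. Among the arrays of positive total, the new system describes the cone over $NB_2$. Its equations vanish on all sums of two positive product arrays, and hence on all sums of two real product arrays.

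Let $\phi(x,y)$ be a polynomial family of such sums, with $\nu$, $J$ and $U$ as in section 3. Call it *admissible* if there is a nonzero polynomial $G_0(x,y)$ such that, for each $y\in U$ and all sufficiently small $x$:

- $\phi(x,y)$ has positive total;
- $\phi(\bar x,y)$ is in the cone;
- if $G_0(x,y)\ne0$, then $\phi(x,y)$ is in the cone exactly when all the coordinates of $x$ are positive.

**Lemma 5.2** *For an admissible family, at least $\nu$ of the inequality polynomials vanish identically on $\phi(\bar x,y)$ but not on $\phi(x,y)$.*

*Proof.* Apply lemma 3.1 to $G_0$ and the nonzero $F\circ\phi$. A condition with $F\circ\phi=0$ holds at every $\phi(\sigma x,y)$, since it holds for $\sigma=1$. An inequality that does not vanish identically on $\phi(\bar x,y)$ also holds at every $\phi(\sigma x,y)$. This follows from (b), because $\phi(\sigma\bar x,y)$ is in the cone. If fewer than $\nu$ inequalities remained, some $\phi(\sigma x,y)$ with $\sigma\ne1$ would satisfy the whole system. ∎

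Identify an array supported on $\{z_3=\dots=z_n=0\}$ with a matrix whose rows are indexed by $v(1)$ and columns by $v(2)$. For $0\le k\le e_1$, let $Z_k$ be the set of these matrices that have rank at most two and whose rows of index greater than $k$ are zero. By (F3), a nonzero element of $Z_k$ is in the cone exactly when it is nonnegative.

*Inequalities vanishing on $Z_{e_1}$.* Take $\phi=f$. Let $y$ consist of the free coordinates of $\theta_2(1,\cdot)$ and $\theta_2(2,\cdot)$, and let $U$ be the set where these two vectors are positive. Let $x$ consist of the other $2D+1-e_1-e_2$ parameters, and let $J$ contain those attached to the variables $i\ge3$.

For small $x$, $\phi(\bar x,y)$ is a positive matrix of rank at most two. Taking $G_0=H\prod_lx_l$, the family is admissible by the uniqueness argument of theorem 3.2. As $x$ and $y$ range over all real values, the multiples of $\phi(\bar x,y)$ are dense in $Z_{e_1}$. Hence at least $2D+1-e_1-e_2$ inequalities vanish on $Z_{e_1}$.

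*Inequalities vanishing on $Z_{k-1}$ but not on $Z_k$, for $1\le k\le e_1$.* Put $b=(1,x_1,\dots,x_{e_2})$. Let row $u<k$ be $\lambda_ua+\mu_ub$, let row $k$ be $x_0b$, and let the other rows be zero. Here $y=(a,\lambda,\mu)$, the set $U$ is the positive orthant, and $J=\{x_0\}$.

For small $x$, the rows $u<k$ are positive. If no coordinate of $x$ is zero, row $k$ is nonnegative exactly when $x_0,\dots,x_{e_2}$ are all positive. So the family is admissible. It lies in $Z_k$, and $\phi(\bar x,y)$ has dense image in $Z_{k-1}$ as $x$ and $y$ range over all real values. This gives $e_2+1$ inequalities for each $k$.

*Inequalities not vanishing on $Z_0$.* Let row $0$ be $b$, let the other rows be zero, and take $J=\{x_1,\dots,x_{e_2}\}$. This admissible family gives $e_2$ inequalities.

Since $Z_0\subset\dots\subset Z_{e_1}$, these groups are disjoint. The size is therefore at least

$$(2D+1-e_1-e_2)+e_1(e_2+1)+e_2=2D+1+e_1e_2.$$

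### 5.2 A system attaining the bound

Nonnegativity of hidden parameters is encoded by semidefinite forms in [Allman *et al.*, 2014]. We construct one form that works at every point of $V$ and has exactly the required order.

Let $\xi_{iu}$ be the indicator function of $\{z_i=u\}$, which is zero if $u>e_i$. The functions $1$ and $\xi_{iu}$ with $1\le u\le e_i$ form a basis of a space $\mathcal L$ of dimension $D+1$, and $\mathcal L$ also contains the $\xi_{i0}$. Put

$$W_{ij}=\sum_{u,v}\big(p_{ij}(u,v)-p_i(u)p_j(v)\big)^2,\qquad\rho(z)=p(z)-\prod_ip_i(z_i),$$

$$\chi_{uv}=\gamma\rho+\sum_{i<j}W_{ij}\,\xi_{iu}\xi_{jv}\qquad(1\le u\le e_1,\ 1\le v\le e_2).\tag{7}$$

For $\varphi\in\mathcal L+\operatorname{span}(\chi_{uv})$ and $\psi\in\mathcal L$, let

$$Q(\varphi,\psi)=\langle p,\varphi^2\rangle+2\langle q,\varphi\psi\rangle+\gamma\langle p,\psi^2\rangle.\tag{8}$$

The matrix of $Q$ in the listed generators, which need not be independent, has order $2D+2+e_1e_2$. Its diagonal entry $Q(1,0)$ equals $1$ on $V$. Let $M$ be the Schur complement of this entry. It has order (6), and its entries are polynomials in $p$ and $q$.

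Replacing $q$ by $-q$ conjugates $M$ by a diagonal matrix of signs. Each principal minor is thus even in $q$. It becomes a polynomial in $p$ alone when $\Gamma(z,z')$ is substituted for $q(z)q(z')$. By (F2), positive semidefiniteness of $Q$ is expressed on $V$ by $2D+1+e_1e_2$ polynomial inequalities.

It remains to show that $p\in V$ belongs to $NB_2$ if and only if $Q$ is positive semidefinite. We go through the cases of lemma 4.1. Recall that an isotropic vector of a semidefinite form is orthogonal to every vector.

### 5.3 Case 1

Here $Q(\varphi,\psi)=\langle p,\varphi^2\rangle$, which is nonnegative if $p\in NB_2$.

Conversely, let $Q$ be positive semidefinite. Then $p_l(u)=Q(\xi_{lu},0)\ge0$ for all $l$ and $u$. If $W_{ij}=0$, then $p$ is the product of these marginals. Otherwise $W_{ij}$ is the only nonzero coefficient in (7). Since $e_i\le e_1$ and $e_j\le e_2$, every function of $(z_i,z_j)$ is then available as $\varphi$. Indicator functions give $p_{ij}\ge0$, and (F3) gives $p\in NB_2$.

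### 5.4 Case 2

Here

$$Q(\varphi,\psi)=\langle A,(\varphi+\sqrt\gamma\psi)^2\rangle+\langle B,(\varphi-\sqrt\gamma\psi)^2\rangle,$$

which is nonnegative if $A,B\ge0$.

Conversely, let $Q$ be positive semidefinite. For $\eta\in\mathcal L$, put $\hat\eta=(\eta/2,\ \eta/(2\sqrt\gamma))$. Then $Q(\hat\eta)=\langle A,\eta^2\rangle$, and the $Q$-product of $\hat\eta$ with $(\varphi,0)$ is $\langle A,\eta\varphi\rangle$. Taking $\eta=\xi_{iu}$ shows that all the marginals $A_i$ are nonnegative. If the total of $A$ is positive, (F1) gives $A\ge0$.

Otherwise all the $A_i$ vanish, so $\hat1$ and the $\hat\xi_{iu}$ are isotropic. Hence $\langle A,\chi_{11}\rangle=0$ and $\langle A,\xi_{iu}\xi_{jv}\rangle=0$. By (7), $\langle A,\rho\rangle=0$. But $B$ is now a product array of total $1$ with the same one-variable marginals as $p$. By (F1), $\rho=p-B=A$, and so $A=0$.

In both situations $A\ge0$. By symmetry $B\ge0$, and $p\in NB_2$.

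### 5.5 Cases 3 and 4

In these cases $p\notin NB_2$. In case 3, $Q(0,1)=\gamma<0$. In case 4, every $(0,\xi_{iu})$ is isotropic, and its $Q$-product with $(1,0)$ is $q_i(u)$. One of these products is nonzero. So $Q$ is not positive semidefinite in either case, and theorem 5.1 is proved. ∎

## 6 Shortest descriptions of $NB_s$

We return to the simplex and show that theorem 3.2 is sharp beyond two classes.

**Theorem 6.1** *Let $N=(s-1)(D+1)$.*

*(a) If $s\ge2$ and $NB_s$ is generically identifiable, then one system of size $N$ describes it generically in $\Delta$.*

*(b) Suppose that $s\ge3$, $n\ge2s-1$ and*

$$(k-1)(e_{2k-1}+\dots+e_n)\ge D\qquad(3\le k\le s).\tag{9}$$

*Then finitely many systems of size at most $N$ describe $NB_s$ in $\Delta$, with no exceptional set.*

*In both statements, $N$ cannot be lowered.*

Condition (9) holds if all the $e_i$ are equal and $n\ge2s+2$. Indeed, $n\ge 2k+2$ gives $(k-1)(n-2k+2)-n\ge2k-6\ge0$.

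Let $Z$ be an irreducible real algebraic set of arrays of total $1$. Let $K$ be its field of rational functions, and let $p\in K^\Omega$ be its generic point. For an ordering $\alpha$ of $K$, let $R_\alpha$ be the real closure, and identify an algebraic closure $\bar K$ with $R_\alpha(\sqrt{-1})$ over $K$. We write $NB_s(R_\alpha)$ for the model with parameters in $R_\alpha$. A decomposition of $p$ is *stable* if its terms are nonzero, distinct, and permuted by $\operatorname{Gal}(\bar K/K)$.

**Lemma 6.2** *Suppose that $p$ has a stable decomposition into $s$ nonnegative product arrays over $R_\alpha$. Then there are at most $N$ elements of $K$, positive for $\alpha$, with the following property. If they are positive for an ordering $\beta$, and $p\ge0$ for $\beta$, then $p\in NB_s(R_\beta)$.*

*Proof.* Choose a linear form with rational coefficients that takes distinct values $\ell_t$ on the terms $A^t$. For $z\in\Omega$, let $T(z)=\{t:A^t(z)\ne0\}$. For a Galois-invariant $T\subseteq T(z)$, consider Hermite's quadratic form

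$$g\mapsto\sum_{t\in T}A^t(z)\,g(\ell_t)^2\tag{10}$$

on polynomials $g$ of degree less than $|T|$. In the monomial basis, its matrix has entries in $K$.

This form is positive definite for $\beta$ if and only if each $A^t$ with $t\in T$ is defined over $R_\beta$ and has $A^t(z)>0$. When all these terms are defined over $R_\beta$, this follows by interpolation. If $A^t$ is not, its conjugate is another term indexed by $T$. Interpolation then gives $g$ over $R_\beta$ that makes these two summands equal to $-1$ and all the others zero.

By Sylvester's criterion, positive definiteness amounts to the positivity of $|T|$ leading minors. We call this the *test* $(T,z)$. All the tests succeed for $\alpha$. If $T=T(z)\neq\emptyset$, the first minor is $p(z)\ne0$. It is positive for $\beta$ by assumption, so this test costs only $|T|-1$ elements.

The *star* of $z^0\in\Omega$ consists of the $D+1$ configurations that differ from $z^0$ in at most one variable. A product array that is positive at $z^0$ and nonnegative on its star is nonnegative, because

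$$A(z)A(z^0)^{n-1}=\prod_iA(z^0_1,\dots,z_i,\dots,z^0_n).$$

Choose $z^0$ with $k=|T(z^0)|$ maximal. For each $z$ in its star, use the test $(T(z)\cap T(z^0),z)$. If this intersection has $k$ elements, it equals $T(z)$ by maximality. So each of these tests costs at most $k-1$. Together they make the $k$ terms indexed by $T(z^0)$ real and nonnegative for $\beta$.

Group the other $s-k$ terms by their supports. Each group is Galois-invariant. Choose a configuration in its support, and test the group at every configuration of the star that lies in the support. This makes these terms real and nonnegative at a cost of at most $D+1$ per term. The overall cost is at most $(k-1)(D+1)+(s-k)(D+1)=N$. ∎

The second ingredient is proved in the appendix.

**Lemma 6.3** *Assume the hypotheses of theorem 6.1(b). If $\dim Z>N$ and $p\in NB_s(R_\alpha)$, then $p$ has a stable decomposition into $s$ nonnegative product arrays over $R_\alpha$.*

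*Proof of theorem 6.1.* Optimality follows from theorem 3.2, since $2s-1\ge2\lceil\log_2s\rceil+1$. For the upper bounds we use three standard results (see [Bochnak *et al.*, 1998]).

- The orderings of $K$ form a compact space, in which each sign condition defines an open and closed set.
- Two semi-algebraic conditions that agree at $p$ for every ordering of $K$ agree on $Z$ outside a proper algebraic subset (Artin–Lang).
- A subset of $Z$ defined by finitely many strict inequalities can be defined by $\max(1,\dim Z)$ of them (Bröcker–Scheiderer).

An element of $K$ becomes a polynomial, with the same sign for every ordering, after multiplication by the square of its denominator.

For (a), let $Z$ be the Zariski closure of $NB_s$, of dimension $N+D$. If $p\in NB_s(R_\alpha)$, its $N+D$ parameters are algebraically independent, so $H\neq0$ at them. Uniqueness transfers from $\mathbb C$ to the algebraically closed extension $\bar K$. The decomposition of $p$ is therefore stable and does not depend on $\alpha$. Lemma 6.2 gives one list of at most $N$ inequalities that serves for all $\alpha$. With the equations of $Z$, it is a generic description.

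For (b), we first claim that for every $Z$, finitely many systems of at most $N$ strict inequalities describe the model in $\Delta\cap Z$ outside a proper algebraic subset of $Z$.

If $\dim Z\le N$, this follows from the third result. Indeed, outside a proper algebraic subset, any semi-algebraic subset of $Z$ is a finite union of sets defined by strict inequalities.

If $\dim Z>N$, lemmas 6.2 and 6.3 attach a system to each ordering $\alpha$ with $p\in NB_s(R_\alpha)$. By quantifier elimination, these orderings form a compact set, so finitely many of the systems cover it. The second result then proves the claim.

Write the exceptional subset as $Z\cap\{E=0\}$. In each system, add the equations of $Z$ and multiply one inequality by $E^2$, using $1>0$ if there is none. The resulting systems define exactly $NB_s\cap Z\setminus\{E=0\}$ in $\Delta$. Start with the hyperplane of arrays of total $1$, and repeat on the irreducible components of each exceptional subset. The dimension drops at each step, so the process ends. ∎

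## 7 Conclusion

For two hidden classes and at least three variables, a description in the simplex can be shortened to $D+1$ inequalities and no further. A single system in the whole space needs exactly $2D+1+e_1e_2$. The excess $e_1e_2$ over the dimension comes from the distributions with only one dependent pair of variables, which already formed a separate case in [Auvray *et al.*, 2006].

These results count inequalities. They do not bound the cost of evaluating them, nor the number of systems in theorem 6.1(b). We also leave open whether that statement holds for every generically identifiable model.

## 8 Appendix

**Proof of lemma 4.1.** The construction uses Cayley's hyperdeterminant and its cubic covariant.

A *frame* $c$ consists of three distinct variables $i,j,k$, an ordered pair of distinct values for each of them, and a subset $I_l\subseteq v(l)$ for every other variable $l$. Let $(u_1,u_2)$ be the pair chosen for $i$. For $u\in v(i)$, form a $2\times2$ matrix $P_u$ from $p$ by fixing $z_i=u$, restricting $z_j$ and $z_k$ to their chosen pairs, and summing each other $z_l$ over $I_l$. Let $z[u]$ be $z$ with its $i$-th coordinate replaced by $u$. Define

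$$S(u,u')=\det(P_u+P_{u'})-\det P_u-\det P_{u'},$$

$$\gamma_c=S(u_1,u_2)^2-S(u_1,u_1)S(u_2,u_2),$$

$$q_c(z)=S(z_i,u_2)\,p(z[u_1])-S(z_i,u_1)\,p(z[u_2]),$$

and put

$$\gamma=\sum_c\gamma_c,\qquad\Gamma(z,z')=\sum_cq_c(z)q_c(z').\tag{11}$$

An array whose flattenings have rank at most two is a limit of sums of two complex product arrays (see [Landsberg and Manivel, 2004]). Such a limit is either a sum of two complex product arrays, or a tangent vector

$$p(z)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\prod_l\big(a_l(z_l)+\varepsilon b_l(z_l)\big)\tag{12}$$

with complex vectors $a_l\ne0$ and $b_l$ (see [Buczyński and Landsberg, 2014]).

*Sums.* Suppose that $p=A+B$, with factors $a_l$ and $b_l$. We may assume that both terms are nonzero, by halving $p$ if necessary. Call $l$ *active* if $a_l$ and $b_l$ are linearly independent.

Given a frame, let $\delta_i=a_i(u_1)b_i(u_2)-a_i(u_2)b_i(u_1)$, and define $\delta_j$ and $\delta_k$ likewise. Let $\lambda=\prod_{l\ne i,j,k}\sum_{u\in I_l}a_l(u)$, and define $\mu$ in the same way from the $b_l$. Expanding the determinants gives

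$$S(u,u')=\lambda\mu\,\delta_j\delta_k\big(a_i(u)b_i(u')+a_i(u')b_i(u)\big).$$

Substituting this in the definitions, we obtain

$$\gamma_c=\kappa_c^2,\qquad q_c=\kappa_c(A-B),\qquad\text{where }\kappa_c=\lambda\mu\,\delta_i\delta_j\delta_k.\tag{13}$$

If at most two variables are active, all the $\kappa_c$ vanish. The inactive variables factor out of $p$. Since the total is $1$, the factors can be normalized to be the marginals. This is case 1.

If at least three variables are active, then $A\ne B$ and some $\kappa_c$ is nonzero. To see this, take $i,j,k$ active, with pairs of values giving nonzero determinants. For $I_l$, take a common point of the supports of $a_l$ and $b_l$. If these supports are disjoint, take one point of each.

Now $\gamma_c$ and $q_c$ are real. By (13), the nonzero $\kappa_c$ are all real or all purely imaginary. In both situations $q=\sqrt\gamma\,(A-B)$ is real and $\Gamma(z,z')=q(z)q(z')$. Imaginary values give case 3. Real values give $\gamma>0$ and make $A-B$ real, so that $A$ and $B$ are real. This is case 2.

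Applying this argument to a nonnegative decomposition proves the last assertion of the lemma.

*Tangent vectors.* Suppose that (12) holds, and define active variables, $\lambda$ and the $\delta$'s as before. If at most two variables are active, $p$ is a sum of two product arrays, which has been treated.

Otherwise, apply (13) to the terms $\varepsilon^{-1}\prod_l(a_l+\varepsilon b_l)$ and $-\varepsilon^{-1}\prod_la_l$. For them, $\kappa_c=\varepsilon\lambda^2\delta_i\delta_j\delta_k+O(\varepsilon^2)$. In the limit,

$$\gamma_c=0,\qquad q_c(z)=2\lambda^2\delta_i\delta_j\delta_k\prod_la_l(z_l).$$

The $q_c$ are real, proportional, and not all zero. Hence $\Gamma(z,z')=q(z)q(z')$ for a real array $q$ that is a nonzero multiple of $\prod_la_l$. Since the total of (12) is $1$, there is an $i$ such that every $a_l$ with $l\ne i$ has nonzero sum. Then $q_i\ne0$, which is case 4. ∎

**Proof of lemma 6.3.** We use the following consequence of the splitting theorem of [Lovitz and Petrov, 2023], valid over any field. *If $m$ nonzero product arrays sum to zero, and no nonempty proper subfamily does, then their factors are all proportional in all but at most $m-2$ variables.*

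Write $p=\sum_tA^t$ as in (1), with nonnegative parameters in $R_\alpha$. The field generated over $\mathbb R$ by the parameters contains $K$, so its transcendence degree exceeds $N$. This has two consequences. First, $p\notin NB_{s-1}(R_\alpha)$, because that model has only $N-1$ parameters. In particular, the terms are nonzero and distinct. Second, we cannot delete $D$ of the $N+D$ parameters as copies of the remaining ones.

Call a set $T$ of $k\ge2$ classes *tight* if, for all but at most $2k-2$ variables $i$, the vector $\theta_t(i,\cdot)$ is the same for all $t\in T$. A tight set yields at least $(k-1)(e_{2k-1}+\dots+e_n)$ copies. By (9), no tight set has three or more elements. Two overlapping tight pairs would form a tight triple. Two disjoint tight pairs would yield at least $2(e_3+\dots+e_n)\ge D$ copies, by (9) with $k=3$. Hence there is at most one tight set, and it is a pair.

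Let $\tau\in\operatorname{Gal}(\bar K/K)$. Split the relation $\sum_tA^t-\sum_t\tau A^t=0$ into minimal vanishing subsums

$$\sum_{t\in T}A^t-\sum_{t\in T'}\tau A^t=0.$$

Both $T$ and $T'$ are nonempty, because the weights are positive. By the result quoted above, the larger of the two sets is tight if it has at least two elements. If they have the same size, at least two, both are tight. The sizes $(2,1)$ and $(1,2)$ are impossible: they would make a sum of two terms a product array, and so put $p$ in $NB_{s-1}(R_\alpha)$. Therefore either $|T|=|T'|=1$, or $T=T'$ is the tight pair.

If there is no tight pair, every $\tau$ permutes the terms and we are done.

Otherwise, let the tight pair be $\{1,2\}$. Every $\tau$ fixes $A^1+A^2$ and permutes the other terms. This is immediate if a subsum with $T=T'=\{1,2\}$ occurs. If none occurs, $\tau$ permutes all the terms and must preserve the unique tight pair.

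Thus $A^1+A^2$ has entries in $K$. By tightness, it is the product of a nonnegative matrix of rank at most two in two variables and of probability vectors in the others. These factors are marginals, up to normalization, so they are defined over $K$. By (F3) over the ordered field $(K,\alpha)$, we may replace $A^1$ and $A^2$ by two nonnegative product arrays defined over $K$. The $s$ terms are still nonzero and distinct, since $p\notin NB_{s-1}(R_\alpha)$. The new decomposition is stable. ∎
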